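# Sharp Stability of Graph Neural Networks of Any Depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** A graph neural network (GNN) is seldom run on exactly the graph it was trained on. Existing bounds on the resulting error add one term per layer, and the original bound of Gama, Bruna and Ribeiro also grows with the number of nodes $N$. We determine the worst-case error for nonexpansive GNNs of arbitrary depth and width on undirected graphs. For every pair of graphs with a common normalization, the largest change in output over all networks with passive filters equals $2\tanh(d/4)$, where $d$ is an explicit spectral distance. When edge weights change by a relative amount $\varepsilon$, the error at a single node is at most a constant times $\varepsilon$ times the square root of a random-walk entropy. For Laplacian shifts this is $O(\varepsilon\sqrt{\log N})$ at any depth. For mean aggregation, where the normalization changes with the graph, the worst-case error at depth $L$ has order $\varepsilon\sqrt{1+\log\min\{L,1/\varepsilon\}}$. Examples of bounded degree show that both logarithms are necessary. No spectral gap is assumed.

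## 1. Introduction

Measurements from a sensor network, states of a robot team and ratings in a recommender system are all signals on a graph. A GNN processes such a signal by alternating two operations. It mixes neighboring values through a graph shift operator (GSO), and it applies a nonlinearity at each node. The graph is usually estimated, sparsified or changing, so one needs to know which changes a GNN tolerates and how large the error can be.

Gama, Bruna and Ribeiro [1, 2] proposed to measure a change relative to the graph itself. They showed that an $L$-layer GNN whose filters have integral Lipschitz constant $C$ responds to a relative change $\varepsilon$ by at most
$$2C(1+\delta\sqrt N)L\varepsilon+O(\varepsilon^2),\tag{1}$$
where $\delta$ measures eigenvector misalignment. Three questions remain. Must errors accumulate with depth? Which distance between graphs governs the error? What can be guaranteed at the single node where a prediction is made?

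In this paper we answer these questions for nonexpansive networks on undirected graphs. We compute the worst-case error exactly, for each pair of graphs with a common normalization (Thm. 2). It is small if and only if the two Laplacians are spectrally similar, in which case (1) improves to $\varepsilon+O(\varepsilon^3)$. We then bound the error at each node, uniformly in depth (Thm. 3). Finally, we prove that mean-aggregation networks are stable at every depth even when degrees change, and we find their modulus of continuity, which is not Lipschitz (Thm. 4). Our filters must be bounded on the complex unit disc, which is a stronger requirement than that of [1]. We show that boundedness on the real spectrum cannot suffice.

Bounds without the factor $\sqrt N$ are known for several filter classes [3, 4, 5] and, with a dependence on the spectral gap, for diffusion scattering [6]. Krishnagopal [7] treats spectral sparsifiers [8] and lists node-level deviations as future work. The multilayer bounds in these works all sum a contribution from each layer. The closest depth-independent result is linear: Ahmadinejad et al. [9, Thm. 1.8] show that their singular value approximation is preserved under matrix products of any length. The upper bound in Thm. 2 is a nonlinear counterpart of that fact, and its scalar case is the Schwarz–Pick lemma. For random walks, small changes of weights can greatly alter mixing times [10, 11]. Thm. 3 identifies the scale below which they cannot alter the distribution of the walk.

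Sec. 2 introduces the perturbation model and an energy inequality for filters. Sec. 3 states the results on GNNs, Sec. 4 gives the matching examples, and Sec. 5 concludes. Proofs of the theorems are in the appendices.

## 2. Stability of Graph Filters

Consider a connected graph on $N\ge2$ nodes with weights $w_{ij}=w_{ji}\ge0$ and Laplacian $\mathcal L$. Given node masses $m_i\ge\mathcal L_{ii}$, we use the GSO
$$S=I-M^{-1}\mathcal L,\qquad M=\operatorname{diag}(m_i).\tag{2}$$
Equal masses give the Laplacian shift $I-\tau\mathcal L$, whose polynomials are the polynomials in $\mathcal L$. Taking $m_i$ to be the degree, self-loop included, gives mean aggregation.

The matrix $S=(s_{ij})$ is stochastic, and it is reversible for $\pi_i=m_i/\sum_jm_j$. A signal $x$ assigns a vector $x_i\in\mathbb R^F$ to each node. With $|\cdot|$ the Euclidean norm, we set
$$\|x\|^2=\sum_i\pi_i|x_i|^2,\qquad\|x\|_\infty=\max_i|x_i|.$$
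Then $S$ is self-adjoint for the inner product $\langle\cdot,\cdot\rangle$ of the first norm. Hats refer to a second connected graph on the same nodes.

**Definition 1 (Relative perturbation).** For $0<\varepsilon<1$, we call $\hat S$ an *$\varepsilon$-perturbation* of $S$ if
$$(1-\varepsilon)\mathcal L\preceq\hat{\mathcal L}\preceq(1+\varepsilon)\mathcal L,\qquad|\hat m_i-m_i|\le\varepsilon m_i\ \text{ for all }i.\tag{3}$$
It is *edgewise* if $|\hat w_{ij}-w_{ij}|\le\varepsilon w_{ij}$ for all $i\neq j$.

The first condition in (3) is spectral similarity [8]. It follows from the edgewise condition, and it also allows edges to be added and deleted. It is a relative perturbation in the sense of [1]. Indeed, $E=\int_0^\infty e^{-t\mathcal L}(\hat{\mathcal L}-\mathcal L)e^{-t\mathcal L}dt$ satisfies $\hat{\mathcal L}=\mathcal L+E\mathcal L+\mathcal LE$ and $\|E\|\le\varepsilon/2$.

A graph filter with matrix taps $H_k\in\mathbb R^{F'\times F}$ acts by the finite sum $[H(S)x]_i=\sum_{k\ge0}H_k[S^kx]_i$.

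**Definition 2 (Passive filters).** A filter is *passive* if $\|\sum_kz^kH_k\|\le1$ for all complex $z$ with $|z|\le1$.

Filters with $\sum_k\|H_k\|\le1$ are passive, as are filters that shift some channels and leave the others unchanged. By the Schwarz–Pick lemma, a passive scalar filter is integral Lipschitz in the frequency $\lambda=1-s\in[0,1]$.

Boundedness on $[-1,1]$ would not give stability at every depth. The response $h(s)=1-\frac12(s-\frac12)^2$ is bounded by one there, but $h^L$ tends to the indicator of $\{1/2\}$. If $S$ has the eigenvalue $1/2$, an arbitrarily small dilation of the edges changes $h(S)^L$ by an amount tending to at least one.

Suppose now that $\hat M=M$. On scalar signals of $\pi$-mean zero, define the positive semidefinite operator $\Sigma=(I+S)(I-S)^{-1}$, and define $\hat\Sigma$ likewise. Our distance is their Thompson distance [12],
$$d(S,\hat S)=\inf\{t\ge0:\ e^{-t}\Sigma\preceq\hat\Sigma\preceq e^t\Sigma\}.\tag{4}$$
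It is computed by one generalized eigenvalue problem. Since $\Sigma+I=2(I-S)^{-1}$, an $\varepsilon$-perturbation satisfies
$$\frac{\Sigma-\varepsilon I}{1+\varepsilon}\preceq\hat\Sigma\preceq\frac{\Sigma+\varepsilon I}{1-\varepsilon}.\tag{5}$$

**Theorem 1 (Stability of graph filters).** *Let $\hat M=M$ and $d=d(S,\hat S)<\infty$. Put $c=\cosh(d/2)$ and*
$$Q(x,\hat x)=\|x-\hat x\|^2+(c-1)\big(\|x\|^2+\|\hat x\|^2\big).\tag{6}$$
*Then every passive filter satisfies $Q(H(S)x,H(\hat S)\hat x)\le Q(x,\hat x)$ for all signals $x,\hat x$.*

*Proof.* See Appendix A. ∎

Thm. 1 says that a filter can separate two signals only by dissipating their energy. The available energy does not grow with the number of layers, and this is what keeps errors from accumulating.

## 3. Stability of Graph Neural Networks

A *passive GNN* is a map $\Phi(S,x)=x_L$ given by $x_0=x$ and
$$[x_\ell]_i=\sigma_\ell\big(\xi_i,[H_\ell(S)x_{\ell-1}]_i\big),\qquad\ell=1,\dots,L.\tag{7}$$
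Each filter $H_\ell$ is passive. Each $\sigma_\ell(\xi_i,\cdot)$ is a 1-Lipschitz map between Euclidean spaces that vanishes at zero. The $\xi_i$ are fixed node attributes, which may gate the activation; the usual ReLU and tanh networks ignore them. Depths, widths and filter degrees are arbitrary. Layers with larger gains can be rescaled, which multiplies our upper bounds by the product of the gains.

**Theorem 2 (Exact stability of GNNs).** *Let $\hat M=M$. Every passive GNN satisfies*
$$\|\Phi(S,x)-\Phi(\hat S,x)\|\le2\tanh\!\Big(\frac{d(S,\hat S)}4\Big)\|x\|,\tag{8}$$
*where $\tanh\infty=1$. If the attributes $\xi_i$ are distinct, then for every such pair $S,\hat S$,*
$$\sup_{\Phi}\ \sup_{\|x\|=1}\|\Phi(S,x)-\Phi(\hat S,x)\|=2\tanh\!\Big(\frac{d(S,\hat S)}4\Big).\tag{9}$$

*Proof.* See Appendix B. ∎

Equality (9) holds for each pair of graphs, so $d$ measures both what these networks tolerate and what they can discriminate. If $S\succeq0$, then $\Sigma\succeq I$, and (5) gives $d\le\log\frac{1+\varepsilon}{1-\varepsilon}$ for an $\varepsilon$-perturbation. Hence
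$$\|\Phi(S,x)-\Phi(\hat S,x)\|\le\frac{2\varepsilon}{1+\sqrt{1-\varepsilon^2}}\,\|x\|.\tag{10}$$
Conversely, (4) and $\Sigma+I=2(I-S)^{-1}$ imply $e^{-d}\mathcal L\preceq\hat{\mathcal L}\preceq e^d\mathcal L$. Spectral similarity is therefore necessary for uniform stability, and it is sufficient when $S\succeq0$.

Every graph has a reweighted subgraph with $O(N/\varepsilon^2)$ edges that satisfies the first condition in (3) [13]. If $m_i\ge2\mathcal L_{ii}$ for all $i$, then (10) applies. This one subgraph reproduces every passive GNN, at every depth and on every input, to within $2\varepsilon\|x\|$.

These bounds average over the nodes. For equal masses and bounded inputs, (10) gives only $O(\varepsilon\sqrt N)$ at a given node. The next theorem replaces $\sqrt N$ by the square root of an entropy. For a probability row vector $\mu$, write $D(\mu)=\sum_i\mu_i\log(\mu_i/\pi_i)$.

**Theorem 3 (Stability at every node).** *Let $\hat S$ be an edgewise $\varepsilon$-perturbation of $S$, with $\hat M=M$ and $s_{ii}\ge1/2$ for all $i$. Let $\Phi$ be a passive GNN in which every filter satisfies $\sum_k\|H_k\|\le1$, and let $R$ be the sum of the filter degrees. Then for every probability vector $\mu$,*
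$$\sum_i\mu_i\big|[\Phi(S,x)-\Phi(\hat S,x)]_i\big|\le40\,\varepsilon\sqrt{1+D(\mu)-D(\mu S^R)}\ \|x\|_\infty.\tag{11}$$

*Proof.* See Appendix C. ∎

Take equal masses, $\|x\|_\infty\le1$, and $\mu$ concentrated at node $i$. Then $D(\mu)-D(\mu S^R)$ is the Shannon entropy $\mathcal H_i$ of the position after $R$ steps of the random walk from $i$. Thus
$$\big|[\Phi(S,x)-\Phi(\hat S,x)]_i\big|\le40\,\varepsilon\sqrt{1+\mathcal H_i}\le40\,\varepsilon\sqrt{1+\log N}.\tag{12}$$
The first bound is a certificate that can be computed from the unperturbed graph alone.

Two further consequences follow. Taking $\mu$ to be $\pi$ conditioned on the nodes with error above $40\varepsilon\sqrt{1+t}$ shows that these nodes have $\pi$-mass at most $e^{-t}$. Taking $\Phi(S,x)=S^Rx$ shows that the two random walks from $i$ stay within total variation distance $20\varepsilon\sqrt{1+\mathcal H_i}$, at every time $R$.

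So far the normalization has been fixed. With mean aggregation it changes with the graph, and so does the stationary distribution. We now consider networks
$$[x_\ell]_i=\sigma_\ell\big([Sx_{\ell-1}]_i\big),\tag{13}$$
where $\sigma_\ell$ is any 1-Lipschitz map shared by all nodes. It may contain weight matrices, biases or a multilayer perceptron.

**Theorem 4 (Stability under changing degrees).** *Let $\hat S$ be an $\varepsilon$-perturbation of $S$, with $\varepsilon\le1/2$. Suppose both spectra lie in $[-1+\gamma,1]$, where $0<\gamma\le1$. Then every $L$-layer network (13) satisfies*
$$\|\Phi(S,x)-\Phi(\hat S,x)\|\le K_\gamma\,\varepsilon\sqrt{1+\log\min\{L,1/\varepsilon\}}\ \|x\|,\tag{14}$$
*where $K_\gamma$ depends only on $\gamma$.*

*Proof.* See Appendix D. ∎

The spectral hypothesis holds whenever all diagonal entries are at least $\gamma/2$. Eigenvalues may be arbitrarily close to $1$, so (14) does not rely on oversmoothing.

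The theorem also covers graph convolutional networks [14] with the symmetric shift $M^{1/2}SM^{-1/2}$, ReLU activations, weights of norm at most one and no biases. By homogeneity, such a network equals $M^{1/2}\Phi(S,M^{-1/2}x)$. Changing the two outer factors costs $O(\varepsilon)$ in the unweighted Euclidean norm.

## 4. Worst-Case Examples

We show that the logarithms in (12) and (14) are necessary. A complex channel stands for two real channels. The first example uses edge dilation, the perturbation discussed in [1].

**Proposition 1 (Sharpness at a node).** *For every integer $R\ge1$ and $0<\varepsilon<1$, there is an instance of Thm. 3 with equal masses, maximum degree three, $N=3\cdot2^R-2$ and $\|x\|_\infty=1$, in which some node has error at least $\frac3{64}\min\{1,\varepsilon\sqrt R\}$.*

*Proof.* Take the ball of radius $R$ in the 3-regular tree, with $M=6I$, $\hat{\mathcal L}=(1-\varepsilon)\mathcal L$ and $\Phi(S,x)=S^Rx$. Assign integer heights $h_j$ so that each interior node has one neighbor a unit lower and two a unit higher. Let $x_j=e^{\mathrm i\theta h_j}$, with $\theta=\min\{R^{-1/2},(\varepsilon R)^{-1}\}$.

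At interior nodes $Sx=(1-a)x$, where $a=\frac12(1-\cos\theta)-\frac{\mathrm i}6\sin\theta$. We have $\theta/8\le|a|\le\theta/2$ and $1-\frac1{4R}\le|1-a|\le1$. With $\zeta=\varepsilon a/(1-a)$, the error at the center is
$$|1-a|^R\,|(1+\zeta)^R-1|.$$
The first factor is at least $3/4$. The number $t=R|\zeta|$ lies in $[\varepsilon R\theta/8,\,2/3]$, so the second factor is at least $t-(e^t-1-t)\ge t/2$. ∎

In the second example, the nonlinearity moves energy from each of many scales to the frequency at which the degrees are perturbed.

**Proposition 2 (Sharpness under changing degrees).** *There is an absolute $c_0>0$ with the following property. For all $L\ge1$ and $0<\varepsilon\le1/2$, some instance of Thm. 4 on a cycle, with $\gamma=1$ and $\|x\|=1$, has error at least $c_0\varepsilon\sqrt{1+\log\min\{L,1/\varepsilon\}}$.*

*Proof.* Take the unit-weight cycle on $N=2^{J+1}$ nodes with $M=4I$. Perturb only the self-loops, so that $\hat m_v=4(1+\varepsilon)$ at even nodes $v$. For $\chi_v=(-1)^v$ we have $S\chi=0$, while the $\hat\pi$-mean of $\chi$ is $\varepsilon/(2+\varepsilon)$. Also $\|(\hat S-S)f\|_\infty\le\varepsilon\|f\|_\infty$ for every $f$.

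The input $\chi$ with identity activations gives error of order $\varepsilon$. This suffices when $\min\{L,1/\varepsilon\}$ is bounded. Otherwise let $J\ge3$ be the largest integer with $L_0:=4^{J-2}<L$ and $\varepsilon\le c_132^{-J}$, where $c_1$ is a small absolute constant. Then $J$ has order $\log\min\{L,1/\varepsilon\}$. Define
$$[z_0]_v=J^{-1/2}\big(e^{2\pi\mathrm iv/2^j}\big)_{j=2}^{J+1},\qquad z_\ell=S^{2\ell}z_0,\qquad\delta_\ell=\frac1{64\ell\sqrt J}.$$
Let $r_1=0$ and $r_{\ell+1}=\hat S(r_\ell+\delta_\ell\chi)$. Then $\|r_\ell\|_\infty\le\varepsilon\sum_{k<\ell}\delta_k\le\varepsilon\sqrt J$ for $\ell\le L_0$.

Use the input $(z_0,0)$. For $1\le\ell\le L_0$, prescribe $\sigma_\ell$ at $2N$ points by
$$([Sz_{\ell-1}]_v,0)\mapsto([z_\ell]_v,\delta_\ell\chi_v),\qquad([\hat Sz_{\ell-1}]_v,[r_\ell]_v)\mapsto([z_\ell]_v,\delta_\ell\chi_v+[r_\ell]_v).$$
We check that this map is nonexpansive. For the two points at the same node this is immediate.

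Next take points of the first kind at nodes $v\ne v'$. On channel $j$, the shift $S$ acts as $1-\lambda_j$, where $\lambda_j=\sin^2(\pi2^{-j})$. If $\ell\lambda_j\le1/2$ and $2^j\nmid v-v'$, the squared distance in that channel decreases by at least
$$J^{-1}(1-\lambda_j)^{4\ell}\cdot\lambda_j\cdot4\lambda_j\ge\lambda_j^2/(4J).$$
It does not increase in any other channel of $z$. There are two cases.

- If $v-v'$ is even, use $j=J+1$, for which $\lambda_j\ge4^{-J}$ and $\ell\lambda_j\le1/2$. The last channel contributes nothing.
- If $v-v'$ is odd, use the least $j$ with $\ell\lambda_j\le1/2$. Since $\lambda_2=1/2$ and $\lambda_{j+1}\ge\lambda_j/4$, we have $\lambda_j\ge1/(8\ell)$. The last channel adds $4\delta_\ell^2=1/(1024J\ell^2)$.

In both cases the net decrease is at least $16^{-J}/(4J)$. Replacing either point, or both, by points of the second kind changes the squared distances by $O(\varepsilon\sqrt J)$. This is less than the net decrease if $c_1$ is small.

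By Kirszbraun's theorem [15], a 1-Lipschitz map from a subset of a Euclidean space into a Euclidean space extends to the whole space with the same constant. This defines $\sigma_\ell$. Use identity activations after layer $L_0$.

The last channel of $\Phi(S,x)$ is then zero. The last channel of $\Phi(\hat S,x)$ has $\hat\pi$-mean $\frac\varepsilon{2+\varepsilon}\sum_{\ell\le L_0}\delta_\ell$, which has order $\varepsilon\sqrt J$. Since $\pi$ and $\hat\pi$ are comparable, the claim follows. ∎

## 5. Conclusions

For passive GNNs on undirected graphs, instability does not accumulate with depth or size. With a fixed normalization, the worst-case error is an exact function of a spectral distance. Asking for a guarantee at every node costs a factor $\sqrt{\log N}$, and letting degrees change costs a factor $\sqrt{\log(1/\varepsilon)}$. Both factors are sharp. We have not treated node-level bounds under changing degrees, directed graphs, or attention.

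## Appendix A. Proof of Theorem 1

If $d=0$, then $S=\hat S$ and the spectral theorem gives the claim. Assume $d>0$, so that
$$Q(x,y)=c\|x\|^2+c\|y\|^2-2\langle x,y\rangle$$
is the square of a Hilbert norm on pairs of signals.

We first show $Q(Sx,\hat Sy)\le Q(x,y)$ for scalar signals. Both shifts fix constants and preserve their orthogonal complement, so we may assume that $x$ and $y$ have mean zero. Put $a=(I-S)x$ and $b=(I-\hat S)y$. Then $2x=\Sigma a+a$ and $2Sx=\Sigma a-a$, and likewise for $y$. Expanding gives
$$Q(x,y)-Q(Sx,\hat Sy)=c\langle a,\Sigma a\rangle+c\langle b,\hat\Sigma b\rangle-\langle a,(\Sigma+\hat\Sigma)b\rangle.$$
The forms $\Sigma$ and $\hat\Sigma$ have the same kernel. Choose a basis in which both are diagonal, with entries $\nu_k$ and $\hat\nu_k$. By (4), $\nu_k+\hat\nu_k\le2c\sqrt{\nu_k\hat\nu_k}$. Hence each term $c\nu_ka_k^2+c\hat\nu_kb_k^2-(\nu_k+\hat\nu_k)a_kb_k$ is nonnegative.

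Thus $T=S\oplus\hat S$ is a contraction for $Q^{1/2}$. The matrix form of von Neumann's inequality [16] states that every Hilbert space contraction satisfies
$$\Big\|\sum_kT^k\otimes H_k\Big\|\le\max_{|z|\le1}\Big\|\sum_kz^kH_k\Big\|.$$
For a passive filter, this is the assertion. ∎

## Appendix B. Proof of Theorem 2

**Upper bound.** The case $d=\infty$ is trivial. Otherwise, activations do not increase any of the three terms in (6), and filters do not increase $Q$. The outputs $y,\hat y$ therefore satisfy
$$\tfrac{c+1}2\|y-\hat y\|^2+\tfrac{c-1}2\|y+\hat y\|^2=Q(y,\hat y)\le Q(x,x)=2(c-1)\|x\|^2.$$
Since $(c-1)/(c+1)=\tanh^2(d/4)$, this proves (8).

**Lower bound.** Fix a real signal $b$ of mean zero, and put $\nu=\langle b,\Sigma b\rangle$ and $\hat\nu=\langle b,\hat\Sigma b\rangle$. Let $(X_k)$ be the Markov chain with matrix $S$. By the central limit theorem for finite irreducible chains [17, Ch. 17], from any initial state, $n^{-1/2}\sum_{k<n}b_{X_k}$ converges in law to a centered Gaussian. Its variance is $2\langle b,(I-S)^{-1}b\rangle-\|b\|^2=\nu$.

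Fix $t>0$ and reserve one complex channel as memory. A *block* consists of $n$ layers. Each shifts the memory, multiplies it at node $i$ by $\exp(\mathrm ib_i\sqrt{2t/n})$, and leaves the other channels unchanged. These layers have the form (7), because the attributes are distinct. A block is a linear contraction, and it maps the constant memory $\mathbf1$ to
$$i\mapsto\mathbb E_i\exp\Big(\mathrm i\sqrt{2t/n}\sum_{k<n}b_{X_k}\Big).$$
As $n\to\infty$, it therefore acts on constant signals as multiplication by $z=e^{-t\nu}$. On $\hat S$ the multiplier is $e^{-t\hat\nu}$.

We insert blocks into the standard lossless realization of a first-order all-pass filter. Fix $0<r<1$ and an integer $J$. Copy the input $x=\mathbf1$ isometrically into $J$ registers of value $J^{-1/2}$, and start with zero memory. For $k=1,\dots,J$, replace the memory $u$ and the $k$th register $v$ by
$$\big(ru+\sqrt{1-r^2}\,v,\ \ \sqrt{1-r^2}\,u-rv\big),$$
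and then apply a block. Output $J^{-1/2}$ times the sum of the registers. This is a passive GNN.

Let $n\to\infty$, so that all signals become constant over the nodes. In units of $J^{-1/2}$, the memory obeys $u_{k+1}=z(ru_k+\sqrt{1-r^2})$, and the $k$th register ends at $\sqrt{1-r^2}\,u_k-r$. These register values converge to $(z-r)/(1-rz)$. The output is their average, so it has the same limit as $J\to\infty$.

Now set $r=e^{-t\rho}$ and let $t\to0$. For every $\rho>0$, the supremum in (9) is at least
$$\Big|\frac{\rho-\nu}{\rho+\nu}-\frac{\rho-\hat\nu}{\rho+\hat\nu}\Big|.$$
If $\nu\hat\nu>0$, the choice $\rho=\sqrt{\nu\hat\nu}$ gives $2\tanh(\frac14|\log(\hat\nu/\nu)|)$. If exactly one of $\nu,\hat\nu$ vanishes, letting $\rho\to0$ gives $2$. Taking the supremum over $b$ proves (9). ∎

## Appendix C. Proof of Theorem 3

We follow a convex function of the two trajectories, as in the heat-flow method [18]. We control the variation of the test distribution by its entropy production, an idea that goes back to Nash [19].

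Write $\mu[f]=\sum_i\mu_if_i$, $E=\hat S-S$ and $\mathcal I=D(\mu)-D(\mu S)\ge0$. The rows of $E$ sum to zero, $\pi_iE_{ij}$ is symmetric, and $|E_{ij}|\le\varepsilon s_{ij}$ for $i\ne j$. Since $s_{ii}\ge1/2$, every signal $g$ and every vector $p$ satisfy
$$\sum_js_{ij}|g_j-g_i|^2\le2\sum_js_{ij}|g_j-p|^2.\tag{15}$$

**Lemma 1.** *Let $\psi$ be convex with a $(1/\delta)$-Lipschitz gradient, and let $y,v$ be signals. Put $g_i=\nabla\psi(y_i)$ and $a_i=\nabla\psi([Sy]_i)$, and assume $|g_i|\le1$ for all $i$. Set*
$$U=\sum_{i,j}\mu_is_{ij}|g_j-a_i|^2,\qquad V=\sum_{i,j}\mu_is_{ij}|v_j-v_i|^2.$$
*Then*
$$\mu[\psi(Sy+Ev)]-\mu S[\psi(y)]\le-\frac\delta2U+2\varepsilon\sqrt{UV}+\frac{\varepsilon^2V}{4\delta}+2\varepsilon\sqrt{V\mathcal I}.$$

*Proof.* We use the standard inequalities [20, Thm. 2.1.5]
$$\tfrac\delta2|\nabla\psi(q)-\nabla\psi(p)|^2\le\psi(q)-\psi(p)-\nabla\psi(p)\cdot(q-p)\le\tfrac1{2\delta}|q-p|^2.$$
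Take $p=[Sy]_i$. Apply the first inequality with $q=y_j$ and average with weights $s_{ij}$. Apply the second with $q=[Sy+Ev]_i$. The left side of the lemma is then at most
$$-\tfrac\delta2U+\mu[a\cdot Ev]+\tfrac1{2\delta}\mu[|Ev|^2].$$
Cauchy–Schwarz and $s_{ii}\ge1/2$ give $\mu[|Ev|^2]\le\varepsilon^2V/2$ and $\mu[|a-g|^2]\le2U$. Hence $\mu[(a-g)\cdot Ev]\le\varepsilon\sqrt{UV}$.

It remains to bound
$$\mu[g\cdot Ev]=\sum_{i\ne j}\pi_iE_{ij}f_i\,g_i\cdot(v_j-v_i),\qquad f=\mu/\pi.$$
Split $f_i=\min\{f_i,f_j\}+(f_i-f_j)_+$. In the first part, symmetry lets us replace $g_i$ by $(g_i-g_j)/2$. By (15), this part is at most $\frac\varepsilon2\sqrt{2UV}$.

For the second part, use $|g_i|\le1$ and $(f_i-f_j)_+\le2\sqrt{f_i}(\sqrt{f_i}-\sqrt{f_j})_+$. Cauchy–Schwarz bounds it by $2\varepsilon\sqrt{V\mathcal I}$, because
$$\sum_{i,j}\pi_is_{ij}\big(\sqrt{f_i}-\sqrt{f_j}\big)_+^2\le\sum_{i,j}\pi_is_{ij}\big(\sqrt{f_j}-\sqrt{[Sf]_i}\big)^2\le\mathcal I.$$
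The first step uses symmetry and (15). The second uses $(\sqrt p-\sqrt q)^2\le p\log(p/q)-p+q$ and the fact that $\mu S$ has density $Sf$. ∎

By rescaling, assume $\|x\|_\infty\le1$. All signals in both networks are then bounded by one at every node. Let $\varepsilon\le\delta\le1/20$, and let $u,\hat u$ be signals bounded by one. We apply Lemma 1 twice with $v=\hat u$, so $V$ is the same both times.

First take $\psi=|\cdot|^2/2$, whose gradient is 1-Lipschitz, and $y=\hat u$. Here $V/2\le U\le V$. Using $2\varepsilon\sqrt{V\mathcal I}\le V/16+16\varepsilon^2\mathcal I$, we get
$$\tfrac12\mu[|\hat S\hat u|^2]-\tfrac12\mu S[|\hat u|^2]\le-V/16+16\varepsilon^2\mathcal I.$$
Next take $\psi=\sqrt{|\cdot|^2+\delta^2}$ and $y=\hat u-u$. Maximizing over $U$ and using $2\varepsilon\sqrt{V\mathcal I}\le\delta V+\varepsilon^2\mathcal I/\delta$, we get
$$\mu[\psi(\hat S\hat u-Su)]-\mu S[\psi(\hat u-u)]\le4\delta V+\varepsilon^2\mathcal I/\delta.$$
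Adding $64\delta$ times the first inequality to the second cancels $V$. The convex function $B(u,\hat u)=\sqrt{|\hat u-u|^2+\delta^2}+32\delta|\hat u|^2$ therefore satisfies
$$\mu[B(Su,\hat S\hat u)]\le\mu S[B(u,\hat u)]+\frac{4\varepsilon^2}\delta\big(D(\mu)-D(\mu S)\big).\tag{16}$$

Say that a pair of signals has *level $r$* if, for every probability vector $\mu$,
$$\mu[B(u,\hat u)]\le33\delta+\frac{4\varepsilon^2}\delta\big(D(\mu)-D(\mu S^r)\big).$$
The pair $(x,x)$ has level $0$, and level $r$ implies every higher level. By (16), applying $(S,\hat S)$ raises the level by at most one. Convex combinations preserve the level, and so do nodewise 1-Lipschitz maps that fix zero.

Each filter can be written with $H_k=t_kH'_k$, where $(t_k)$ is a probability vector and $\|H_k'\|\le1$. So a filter raises the level by at most its degree, and the outputs have level $R$.

For the given $\mu$, choose $\delta=\varepsilon\sqrt{1+D(\mu)-D(\mu S^R)}$. If $\delta\le1/20$, the left side of (11) is at most $37\delta$. Otherwise it is at most $2<40\delta$. ∎

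## Appendix D. Proof of Theorem 4

The argument adapts three known ideas. Shared Lipschitz maps decrease Dirichlet energy, as in the study of oversmoothing [21]. Comparing two trajectories at different nodes is a form of Kružkov's doubling of variables [22]. Step 5 is a paraproduct estimate in the spirit of [23]. Constants $K$, and those implied by $\lesssim$, depend only on $\gamma$.

**Reductions.** The zero input produces signals that are constant over the nodes and independent of the graph. Subtracting them, we may assume $\sigma_\ell(0)=0$.

Let $\bar M=\max\{M,\hat M\}$ entrywise. We pass from $S$ to $\hat S$ through $I-\bar M^{-1}\mathcal L$ and $I-\bar M^{-1}\hat{\mathcal L}$. Both have spectrum in $[-1+\gamma,1]$, so their operators $\Sigma$ are at least $\gamma I/2$. By (5) and (8), the middle step costs at most $K\varepsilon\|x\|$. In each outer step, the masses differ by a factor between $1$ and $1+2\varepsilon$. All the norms involved are comparable.

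After renaming $2\varepsilon$ as $\varepsilon$ and rescaling, it suffices to treat
$$\hat{\mathcal L}=\mathcal L,\qquad\hat m_i=(1+\eta_i)m_i,\qquad0\le\eta_i\le\varepsilon\le1,\qquad\|x\|=1.$$
Write $A=I-S$ and $\mathcal E(f)=\langle f,Af\rangle=\frac12\sum_{i,j}\pi_is_{ij}|f_i-f_j|^2$. Then $\hat S=I-(1+\eta)^{-1}A$ is self-adjoint for $\langle f,g\rangle_*=\langle(1+\eta)f,g\rangle$, and it has the same energy $\mathcal E$. Put
$$u_\ell=\hat x_\ell-x_\ell,\qquad\alpha_\ell=\|Ax_\ell\|+\|A\hat x_\ell\|,\qquad\beta=\varepsilon\sqrt{1+\log(1/\varepsilon)}.$$

**Step 1: the bound in terms of depth.** The spectral hypothesis gives
$$\|f\|^2-\|Sf\|^2\ge\gamma\mathcal E(f),\qquad\mathcal E(f)-\mathcal E(Sf)\ge\gamma\|Af\|^2.$$
Activations increase neither the norm nor $\mathcal E$. Telescope the first inequality along the trajectory, and sum the second by parts with weights $\ell+1$. Doing the same for $\hat S$ gives
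$$\sum_{\ell<L}\mathcal E(x_\ell)+\sum_{\ell<L}(\ell+1)\alpha_\ell^2\lesssim1.\tag{17}$$
At each node, $|u_{\ell+1}|\le\hat S|u_\ell|+\varepsilon|Ax_\ell|$. By Cauchy–Schwarz and (17), for $0\le n<L$,
$$\|u_L\|_*\le\big\|\hat S^{L-n}|u_n|\big\|_*+K\varepsilon\Big(\sum_{n\le\ell<L}\frac1{\ell+1}\Big)^{1/2}.\tag{18}$$
Taking $n=0$ proves $\|u_L\|_*\lesssim\varepsilon\sqrt{1+\log L}$. It remains to prove $W:=\max_{\ell\le L}\|u_\ell\|_*\lesssim\beta$. By truncating the network, we may assume $W=\|u_L\|_*$.

**Step 2: a truncated energy.** Let $\ell_0=\lceil\varepsilon^{-2}\rceil$ and $n=\lfloor\kappa L\rfloor$, where $\kappa\le1/2$ depends only on $\gamma$ and is fixed below. If $n<\ell_0$, Step 1 already gives $W\lesssim\beta$. So assume $n\ge\ell_0$.

Choose a scalar signal $g\ge0$ with $\|g\|_*=\beta$ such that $G=\hat S^{L-n}g\ge0$ satisfies
$$\langle G,|u_n|\rangle_*=\beta\,\big\|\hat S^{L-n}|u_n|\big\|_*.\tag{19}$$
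On $[-1+\gamma,1]$ we have $(1-s)|s|^k\le2/(\gamma k)$, so $\|AG\|\lesssim\beta/L$. Fix $\kappa$ small enough that $n\|AG\|\le\beta/2$. Then
$$\|G\|_*\le\beta,\qquad n\|AG\|\le\beta/2,\qquad n\mathcal E(G)\le\beta^2.\tag{20}$$
Define
$$\Psi_i(p)=\max_{|q|\le G_i}\big(q\cdot p-\tfrac12|q|^2\big),\qquad\mathcal F(f)=\sum_i\pi_i(1+\eta_i)\Psi_i(f_i).$$
The gradient of $\Psi_i$ is the projection onto the ball of radius $G_i$, which is 1-Lipschitz. As a function of $|p|^2$, $\Psi_i$ is nondecreasing and $\frac12$-Lipschitz. Also
$$G_i|p|-\tfrac12G_i^2\le\Psi_i(p)\le\tfrac12|p|^2.\tag{21}$$

Let $\varphi_\ell$ be the nodewise projection of $u_\ell$ onto these balls, so that $|\varphi_\ell|\le G$. Omit the index $\ell$ and put $\rho=(|u|-G)_+$. Where $\rho_i>0$, we have $\varphi_i=G_iu_i/|u_i|$. Hence $(\varphi_i-\varphi_j)\cdot(u_i-\varphi_i)\ge\rho_i(G_i-G_j)$ for all $i,j$, and so
$$(\varphi_i-\varphi_j)\cdot(u_i-u_j)\ge|\varphi_i-\varphi_j|^2+(\rho_i-\rho_j)(G_i-G_j).$$
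Summing with weights $\frac12\pi_is_{ij}$ and using $\|\rho\|\le W$ gives
$$\langle\varphi_\ell,Au_\ell\rangle\ge\mathcal E(\varphi_\ell)-W\|AG\|.\tag{22}$$

We apply $\mathcal F$ to a corrected error. The resolvents $P_\ell=(I+\varepsilon\ell A)^{-1}$ are convex combinations of powers of $S$, so they are stochastic and $\pi$-reversible. Set
$$T_\ell=(1+\eta)^{-1}(I+\eta P_\ell),\qquad v_\ell=\hat x_\ell-T_\ell x_\ell,\qquad v'_\ell=\hat S\hat x_\ell-T_{\ell+1}Sx_\ell.$$
The matrix $T_\ell$ is stochastic. Since $v_\ell-u_\ell=\frac\eta{1+\eta}(I-P_\ell)x_\ell$,
$$\|v_\ell-u_\ell\|\le\min\{\varepsilon,\ \varepsilon^2\ell\alpha_\ell\}.\tag{23}$$
By Step 1, (21) and (23), we have $\mathcal F(v_{\ell_0})\lesssim\beta^2$.

**Step 3: the shift.** Using $P_\ell-P_{\ell+1}=\varepsilon P_\ell P_{\ell+1}A$, we compute
$$(1+\eta)(v'_\ell-v_\ell)=-Au_\ell+\eta h_\ell,\qquad h_\ell=(I+\varepsilon P_\ell)P_{\ell+1}Ax_\ell.$$
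The signal $-Au_\ell+\eta h_\ell$ has norm at most $3\alpha_\ell$. Expand $\mathcal F$ to first order at $v_\ell$, with remainder at most $\frac92\alpha_\ell^2$. Replacing the projection of $v_\ell$ by $\varphi_\ell$ costs at most $3\varepsilon^2\ell\alpha_\ell^2$, by (23). For $\ell\ge\ell_0$ we have $\varepsilon^2\ell\ge1$, so (22) yields
$$\mathcal F(v'_\ell)-\mathcal F(v_\ell)\le-\mathcal E(\varphi_\ell)+W\|AG\|+\langle\eta\varphi_\ell,h_\ell\rangle+8\varepsilon^2\ell\alpha_\ell^2.\tag{24}$$

**Step 4: the activation.** Write $T=T_{\ell+1}$, $y=Sx_\ell$ and $\hat y=\hat S\hat x_\ell$. The variance identity gives
$$\sum_jT_{ij}|\hat y_i-y_j|^2=|[v'_\ell]_i|^2+\tfrac12\sum_{j,k}T_{ij}T_{ik}|y_j-y_k|^2.$$
Because $\sigma_{\ell+1}$ is shared by all nodes, applying it does not increase the left side. Therefore
$$|[v_{\ell+1}]_i|^2\le|[v'_\ell]_i|^2+\tfrac12\sum_{j,k}T_{ij}T_{ik}\Delta_{jk},$$
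where $\Delta_{jk}=|y_j-y_k|^2-|[x_{\ell+1}]_j-[x_{\ell+1}]_k|^2\ge0$.

By reversibility, $\sum_i\pi_i(1+\eta_i)T_{ij}T_{ik}\le\pi_j[(I+\varepsilon P_{\ell+1})^2]_{jk}$. Define
$$\mathcal V_\ell(f)=\tfrac12\sum_{j,k}\pi_j[(I+\varepsilon P_\ell)^2]_{jk}|f_j-f_k|^2=\big\langle f,\big[(1+\varepsilon)^2I-(I+\varepsilon P_\ell)^2\big]f\big\rangle.$$
It follows that
$$\mathcal F(v_{\ell+1})-\mathcal F(v'_\ell)\le\tfrac12\big[\mathcal V_{\ell+1}(Sx_\ell)-\mathcal V_{\ell+1}(x_{\ell+1})\big],$$
and the bracket is nonnegative for every $\ell\ge0$. By the spectral theorem,
$$\mathcal V_{\ell+1}(Sx_\ell)\le\mathcal V_{\ell+1}(x_\ell)\le\mathcal V_\ell(x_\ell)+4\varepsilon^2\mathcal E(x_\ell).$$
Sum the brackets from $\ell=0$. Since $\mathcal V_0=0$, telescoping and (17) give
$$\sum_{\ell_0\le\ell<n}\big[\mathcal F(v_{\ell+1})-\mathcal F(v'_\ell)\big]\lesssim\varepsilon^2.\tag{25}$$

**Step 5: the term containing $\eta$.** From here on, sums over $\ell$ run over $\ell_0\le\ell<n$. Let $Z_\ell=(I+\ell A)^{-1}$ and $B_\ell=(I-Z_\ell)^{1/2}P_\ell$. Then $B_\ell=b_\ell(A)$, where
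$$b_\ell(\lambda)=\frac1{1+\varepsilon\ell\lambda}\sqrt{\frac{\ell\lambda}{1+\ell\lambda}}.$$
The map $x_\ell\mapsto h_\ell$ is a nonnegative function of $A$ bounded by $2\ell^{-1/2}b_\ell(\lambda)\sqrt{\lambda+\ell\lambda^2}$. Cauchy–Schwarz and (17) give
$$\sum_\ell\langle\eta\varphi_\ell,h_\ell\rangle\lesssim\Big(\sum_\ell\ell^{-1}\|B_\ell(\eta\varphi_\ell)\|^2\Big)^{1/2}.\tag{26}$$

We now replace $\varphi_\ell$ by the fixed signal $G$. Put $q=P_\ell\eta$, so that $0\le q\le\varepsilon$, and define
$$\mathcal N_\ell(f)^2=\tfrac12\sum_{i,j}\pi_i[Z_\ell]_{ij}(q_i-q_j)^2|f_i|^2.$$
We claim that every signal $f$ satisfies
$$\big|\,\|B_\ell(\eta f)\|-\mathcal N_\ell(f)\big|\le3\varepsilon\sqrt{\ell\,\mathcal E(f)}.\tag{27}$$
First, $[P_\ell(\eta f)-qf]_i=\sum_j[P_\ell]_{ij}\eta_j(f_j-f_i)$. By Jensen's inequality and $I-P_\ell\preceq\ell A$, this signal has norm at most $\varepsilon\sqrt{2\ell\,\mathcal E(f)}$. Second,
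$$\|(I-Z_\ell)^{1/2}(qf)\|^2=\tfrac12\sum_{i,j}\pi_i[Z_\ell]_{ij}\big|(q_i-q_j)f_i+q_j(f_i-f_j)\big|^2.$$
By the triangle inequality and $I-Z_\ell\preceq\ell A$, the square root of this expression differs from $\mathcal N_\ell(f)$ by at most $\varepsilon\sqrt{\ell\,\mathcal E(f)}$. Since $(I-Z_\ell)^{1/2}$ is a contraction, (27) follows.

As $|\varphi_\ell|\le G$, we have $\mathcal N_\ell(\varphi_\ell)\le\mathcal N_\ell(G)$. Applying (27) twice gives
$$\|B_\ell(\eta\varphi_\ell)\|\le\|B_\ell(\eta G)\|+3\varepsilon\sqrt\ell\,\Big(\sqrt{\mathcal E(\varphi_\ell)}+\sqrt{\mathcal E(G)}\Big).$$
For every $\lambda\ge0$,
$$\sum_\ell\frac{b_\ell(\lambda)^2}\ell\le\int_0^\infty\frac{dt}{(1+t)(1+\varepsilon t)}\le1+\log(1/\varepsilon).$$
Since $\|\eta G\|\le\varepsilon\beta$, the spectral theorem gives $\sum_\ell\ell^{-1}\|B_\ell(\eta G)\|^2\le\beta^4$. Put $\mathcal D=\sum_\ell\mathcal E(\varphi_\ell)$. Then (20) and (26) yield
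$$\sum_\ell\langle\eta\varphi_\ell,h_\ell\rangle\lesssim\beta^2+\varepsilon\sqrt{\mathcal D}.\tag{28}$$

**Step 6: conclusion.** Sum (24) over $\ell$, and use (17), (20), (25), (28) and $\mathcal F(v_{\ell_0})\lesssim\beta^2$. This gives
$$\mathcal F(v_n)\le\tfrac12\beta W+K\beta^2+K\varepsilon\sqrt{\mathcal D}-\mathcal D\le\tfrac12\beta W+K'\beta^2.$$
By (21) and (23), $\langle G,|u_n|\rangle_*\le\frac12\beta W+K\beta^2$.

Finally, $\sum_{n\le\ell<L}(\ell+1)^{-1}\le1/\kappa$. Hence (18) and (19) give $W\le W/2+K\beta$, that is, $W\lesssim\beta$. Together with Step 1, this proves (14). ∎
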